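# Boundary-corrected preconditioners with doubly logarithmic cost per unknown for finite volume approximation of constant-coefficient conservative space-fractional diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a box in dimension $d\ge2$, the Crank–Nicolson finite volume scheme for a conservative space-fractional diffusion equation with constant coefficients leads to dense multilevel Toeplitz systems $\mathbf A\mathbf u=\mathbf b$ of order $N$. Qu, Lei, Hon and Huang gave a preconditioner of cost $O(N\log N)$ with spectrum in $(1/2,3/2)$ in the symmetric case and a mesh-independent GMRES factor otherwise. We construct a preconditioner $\mathbf M$ with $\|\mathbf I-\mathbf M\mathbf A\|_2\le\varepsilon$ that is set up and applied in $O(N\log\log(N/\varepsilon))$ operations of exact arithmetic. This holds for fixed problem data, on grids with of order $n$ points in each direction, whenever $\exp(-n^{1/3}/\log n)\le\varepsilon<1$. The spectral interval becomes $[1-\varepsilon,1+\varepsilon]$ and the GMRES factor becomes $\varepsilon$. In particular, accuracy $N^{-\gamma}$, for fixed $\gamma>0$, costs $O(N\log\log N)$ operations. If $\Delta t=O(1/n)$, the cost bound is uniform in the fractional orders, for a slightly smaller range of $\varepsilon$. The results are asymptotic, and rounding errors are not analyzed.

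**Keywords:** finite volume approximation, multilevel Toeplitz systems, preconditioned Krylov subspace methods, boundary correction, arithmetic complexity

## 1. Introduction

Space-fractional diffusion equations describe transport with long jumps. We consider the conservative equation

$$
\frac{\partial u}{\partial t}-\sum_{i=1}^d\frac{\partial}{\partial x_i}\left(k_{i,+}\frac{\partial^{1-\delta_i}u}{\partial x_i^{1-\delta_i}}-k_{i,-}\frac{\partial^{1-\delta_i}u}{\partial(-x_i)^{1-\delta_i}}\right)=F\qquad\text{in }\Omega\times(0,T],\tag{1.1}
$$

with given initial values and $u=0$ outside $\Omega=\prod_{i=1}^d(0,l_i)$. Here $d\ge2$ and $0<\delta_i<1$. The fractional derivatives are the left and right Riemann–Liouville derivatives, and $k_{i,\pm}\ge0$ are constants with $k_{i,+}+k_{i,-}>0$. The Crank–Nicolson finite volume (CN-FV) scheme of [2, 3] requires one dense system $\mathbf A\mathbf u=\mathbf b$ of order $N$ per time step.

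Sine transform preconditioners give mesh-independent convergence for many related finite difference systems. They cover Riesz derivatives [4], non-symmetric problems [5, 6] and variable coefficients [7]. For the CN-FV scheme with $d=3$, Qu, Lei, Hon and Huang [1] introduced a preconditioner $\mathbf P$ of this type. They proved that the spectrum of $\mathbf P^{-1}\mathbf A$ lies in $(1/2,3/2)$ in the symmetric case. In the non-symmetric case they obtained the GMRES factor

$$
\omega=\sqrt{\frac{2+4\varsigma^2}{3+4\varsigma^2}}\ge\sqrt{\frac23},\qquad \varsigma=\frac32\max_i\frac{|k_{i,+}-k_{i,-}|}{k_{i,+}+k_{i,-}}\tan\frac{\pi\delta_i}{2}.
$$

These bounds give accuracy $\varepsilon$ in $O(N\log N\log(1/\varepsilon))$ operations. The factor $\omega$ tends to $1$ as $\delta_i\to1$ in a non-symmetric direction.

Multilevel circulant-like preconditioners are in general not superlinear [8]. A different approach uses rank structure. Massei, Mazza and Robol [9] bounded the off-diagonal ranks of fractional diffusion matrices and solved two-dimensional problems with low-rank right-hand sides. For general right-hand sides, the closest work known to us is the nested divide-and-conquer method of Massei and Robol [10] for positive definite Kronecker sums. Its cost bound is $N$ times a polynomial in $\log N$ and $\log(1/\varepsilon)$.

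This paper improves both the convergence bounds of [1] and the cost of the preconditioner. Fix the problem data, and let the grid have of order $n$ points in each direction. For $\exp(-n^{1/3}/\log n)\le\varepsilon<1$ we construct a preconditioner $\mathbf M$ whose set-up and application cost $O(N\log\log(N/\varepsilon))$ operations (Theorem 3.1 and Corollary 4.1). It has the following properties.

1. In the symmetric case, $\mathbf M$ is symmetric positive definite and the spectrum of $\mathbf M\mathbf A$ lies in $[1-\varepsilon,1+\varepsilon]$ (Theorem 3.2).
2. In the general case, GMRES with any restart length has convergence factor $\varepsilon$ (Theorem 3.3).

Thus the single product $\mathbf M\mathbf b$ solves the system to accuracy $\varepsilon$. For $\varepsilon=N^{-\gamma}$ the cost bound drops from $O(N\log^2N)$ to $O(N\log\log N)$, which is below the order of one fast Fourier transform (FFT) on the grid. At the cost $O(N\log N)$ of one application of $\mathbf P$, one can take $\varepsilon=\exp(-n^{1/3}/\log n)$.

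The construction combines several known ideas.

- We start from the reciprocal of the generating function, as in [11], and use that the resulting error has low rank in each direction; compare [12].
- Correcting an FFT solver at the boundary is the capacitance matrix idea [13]. Low-rank updates of circulant solvers for matrix equations appear in [14].
- The correction uses blending interpolation [15] and factored ADI [16], nested over the dimensions as in [10].
- The splitting into a short convolution and a low-frequency part follows particle-mesh Ewald methods [17] and B-spline gridding [18]. Fast polynomial arithmetic was used in a similar spirit for multipole methods in [19].

What is new, to our knowledge, is the complexity bound. It rests on two facts proved below. The boundary correction needs only a few grid planes and costs $O(N)$ operations. The interior solve needs full-length transforms only for a fraction $O(1/\log N)$ of the data.

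Section 2 recalls the scheme and estimates its generating function. Section 3 constructs $\mathbf M$ and proves the convergence theorems. Section 4 evaluates the cost under mesh refinement, and Section 5 concludes.

## 2. Crank–Nicolson and finite volume approximations

Let $n_i\ge2$, $h_i=l_i/(n_i+1)$, $N=\prod_in_i$ and $n=\min_in_i$. For $0<\delta<1$ put

$$
t_k=-\sum_{j=0}^3(-1)^j\binom3j\Big(k+\frac32-j\Big)_+^{\delta},\qquad g(\theta)=\sum_{k\in\mathbb Z}t_ke^{\mathrm ik\theta}.
$$

Then $t_k=0$ for $k\le-2$, and $t_k$ is the coefficient $q_{k+1}^{(\delta)}$ of [1]. Let $\mathbf T_i=[t_{j-k}]_{j,k=1}^{n_i}$ and $g_i$ correspond to $\delta=\delta_i$. Set

$$
\mathbf A_{n_i}=\tfrac18\operatorname{tridiag}(1,6,1),\qquad \mathbf B_i=k_{i,+}\mathbf T_i+k_{i,-}\mathbf T_i^\top,\qquad \eta_i=\frac{\Delta t}{2\Gamma(1+\delta_i)h_i^{2-\delta_i}} .
$$

With $\mathbf A_N=\mathbf A_{n_d}\otimes\cdots\otimes\mathbf A_{n_1}$, the scheme reads

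$$
\mathbf A\mathbf u^m=(2\mathbf A_N-\mathbf A)\mathbf u^{m-1}+\Delta t\,\mathbf F^{m-1/2},\qquad
\mathbf A=\mathbf A_N+\sum_{i=1}^d\eta_i\,\mathbf A_{n_d}\otimes\cdots\otimes\mathbf B_i\otimes\cdots\otimes\mathbf A_{n_1},\tag{2.1}
$$

where $\mathbf B_i$ replaces the factor $\mathbf A_{n_i}$. All norms are spectral or Euclidean. We measure the size and the asymmetry of $\mathbf A$ by

$$
\kappa=2+\sum_i\eta_i(k_{i,+}+k_{i,-}),\qquad
\chi=1+\max_i\,|k_{i,+}-k_{i,-}|\min\left\{\frac{\tan(\pi\delta_i/2)}{k_{i,+}+k_{i,-}},\ \eta_i\right\}.
$$

**Lemma 2.1.** *Let $0<\delta<1$.*

*(i) There is a positive measure $\nu$ on $(0,\infty)$ with $t_k=-\int e^{-(k-2)u}\,d\nu(u)$ for $k\ge2$. Moreover $\sum_{k\ge2}|t_k|\le1$, $\sum_k|t_k|\le6$ and $g(0)=0$.*

*(ii) Let $Z(\theta)=\sum_{k\ge0}(-1)^k(\theta+2\pi k)^{-1-\delta}$. For $0<\theta\le\pi$,*

$$
g(\theta)=\overline{g(-\theta)}=8\Gamma(1+\delta)\sin^3\frac\theta2\,\Big(e^{\mathrm i\pi\delta/2}Z(\theta)+e^{-\mathrm i\pi\delta/2}Z(2\pi-\theta)\Big).\tag{2.2}
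$$

*(iii) For $|\theta|\le\pi$ and an absolute constant $c$,*

$$
|\operatorname{Im}g|\le\tan\frac{\pi\delta}2\,\operatorname{Re}g,\qquad c^{-1}\theta^2\cos\frac{\pi\delta}2\le\operatorname{Re}g\le c\cos\frac{\pi\delta}2 .
$$

*Proof.* (i) Insert $y^\delta=\frac{\delta}{\Gamma(1-\delta)}\int_0^\infty(1-e^{-yu})u^{-1-\delta}du$ into the definition of $t_k$. This gives the representation with

$$
d\nu=\frac{\delta}{\Gamma(1-\delta)}e^{-u/2}(1-e^{-u})^3u^{-1-\delta}\,du .
$$

The numbers $D_k=(k+\frac12)_+^\delta-(k-\frac12)_+^\delta$ lie in $[0,1]$ and tend to $0$. Hence $s_k=D_k-D_{k-1}$ satisfies $|s_k|\le1$, $s_{-1}=0$ and $s_k\to0$. Since $t_k=s_k-s_{k+1}$, we obtain $|t_{-1}|\le1$, $|t_0|,|t_1|\le2$, $\sum_{k\ge2}|t_k|=-s_2\le1$ and $\sum_kt_k=0$.

(ii) This formula is derived in the proof of [1, Lemma 3.8]. We have only used $2\sin3x-6\sin x=-8\sin^3x$ to rewrite it.

(iii) The series for $Z$ alternates with decreasing terms. For $0<\theta\le\pi$ this gives $\frac23\theta^{-1-\delta}\le Z(\theta)\le\theta^{-1-\delta}$ and $0<Z(2\pi-\theta)\le\theta^{-1-\delta}$. Now take real and imaginary parts in (2.2) and use $\theta/\pi\le\sin(\theta/2)\le\theta/2$. ∎

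The construction is recursive in the dimension, so we need a family of matrices. Put

$$
a(\theta)=\frac{3+\cos\theta}4\in\Big[\frac12,1\Big],\qquad f_i=\eta_i\big(k_{i,+}g_i+k_{i,-}\overline{g_i}\big).
$$

For a nonempty set $\mathcal D\subseteq\{1,\dots,d\}$ and $\sigma\ge0$, let $\mathbf A_{\mathcal D}(\sigma)$ be the multilevel Toeplitz matrix of order $N_{\mathcal D}=\prod_{i\in\mathcal D}n_i$ generated by

$$
f(\boldsymbol\theta)=\sigma\prod_{j\in\mathcal D}a(\theta_j)+\sum_{i\in\mathcal D}f_i(\theta_i)\prod_{j\in\mathcal D\setminus\{i\}}a(\theta_j).\tag{2.3}
$$

The matrix in (2.1) is $\mathbf A_{\{1,\dots,d\}}(1)$.

**Lemma 2.2.** *Let $\sigma\ge1$.*

*(i) We have $\operatorname{Re}f\ge2^{-|\mathcal D|}\sigma$ and $|f|\le\sigma+6\kappa$. Hence $\|\mathbf A_{\mathcal D}(\sigma)^{-1}\|\le2^{|\mathcal D|}/\sigma$ and $\|\mathbf A_{\mathcal D}(\sigma)\|\le\sigma+6\kappa$.*

*(ii) If $s\ge1$ and $1/s\le|\theta_i|\le\pi$ for all $i\in\mathcal D$, then $\max|f|\le c\chi s^2|f(\boldsymbol\theta)|$, where $c$ depends only on $d$.*

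*(iii) Every $z$ in the numerical range of $\mathbf A_{n_i}^{-1/2}\mathbf A_{\{i\}}(\sigma)\mathbf A_{n_i}^{-1/2}$ satisfies $\sigma\le|z|\le13\kappa\sigma$ and $|z|\le12\chi\operatorname{Re}z$.*

*Proof.* Lemma 2.1 and the definitions of $\kappa$ and $\chi$ give

$$
\operatorname{Re}f_i\ge0,\qquad\sum_i\max|f_i|\le6\kappa,\qquad|\operatorname{Im}f_i|\le6(\chi-1)(1+\operatorname{Re}f_i).\tag{2.4}
$$

This proves (i).

Let $\Lambda=\sigma+\sum_{i\in\mathcal D}\eta_i(k_{i,+}+k_{i,-})\cos(\pi\delta_i/2)$. By (2.4) and Lemma 2.1(iii), $|f|\le c\chi\Lambda$ everywhere, while $\operatorname{Re}f\ge\Lambda/(cs^2)$ at the points in (ii). This proves (ii).

In (iii), $z=\sigma+\int f_i|v|^2\big/\int a|v|^2$ for a trigonometric polynomial $v\neq0$. Therefore $\operatorname{Re}z\ge\sigma$ and $|z|\le\sigma+12\kappa$. Also $|\operatorname{Im}z|\le6(\chi-1)(2+\operatorname{Re}z-\sigma)\le12(\chi-1)\operatorname{Re}z$. ∎

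## 3. Preconditioners and convergence behaviors

We count operations in exact complex arithmetic. During set-up, an evaluation of an elementary function or of $\Gamma(1+\delta_i)$ counts as one operation. Applying a preconditioner uses only additions and multiplications by stored constants.

Given $0<\varepsilon<1$, put

$$
\ell=\log(\kappa N),\qquad L=\log(\kappa N/\varepsilon).
$$

Throughout this section we fix $c_0\ge1$ and assume

$$
\chi\,\ell^3L^3\le c_0\,n .\tag{3.1}
$$

Constants, including those in $O(\cdot)$, depend only on $d$, $c_0$ and constants fixed earlier. If $n$ is bounded, then (3.1) bounds $N$, and every matrix below can be formed and inverted in $O(1)$ operations. We may therefore assume that $n$ is large. Note that $L\ell^2\le(c_0n)^{1/2}$ and $\log(\chi L)=O(\ell)$.

In Sections 3.1–3.3 we fix $\mathcal D$ and $1\le\sigma\le(13\kappa)^{d-|\mathcal D|}$, and write $\mathbf A=\mathbf A_{\mathcal D}(\sigma)$. Unless stated otherwise, $|\mathcal D|\ge2$. The numbers $\sigma$, $\kappa$ and $N$ are all $e^{O(L)}$.

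Let $m_i$ be the power of two in $[8n_i,16n_i)$. The *grid frequencies* are the points $\boldsymbol\theta$ with $\theta_i\in(2\pi/m_i)\mathbb Z\cap(-\pi,\pi]$ for $i\in\mathcal D$. Let $\mathcal C[\phi]$ be the multilevel circulant with periods $m_i$ that has eigenvalue $\phi(\boldsymbol\theta)$ on the vector $(e^{-\mathrm i\,\mathbf j\cdot\boldsymbol\theta})_{\mathbf j}$. Let $\mathbf R$ be the restriction to the indices $1\le j_i\le n_i$, and define

$$
\mathbf S=\mathbf R\,\mathcal C[1/f]\,\mathbf R^\top,\qquad\|\mathbf S\|\le2^d .
$$

Expanding the last term verifies the identity

$$
\mathbf A^{-1}=2\mathbf S-\mathbf S\mathbf A\mathbf S+(\mathbf I-\mathbf S\mathbf A)\,\mathbf A^{-1}\,(\mathbf I-\mathbf A\mathbf S).\tag{3.2}
$$

We first show how to apply $\mathbf A$ and $\mathbf S$ quickly. We then replace the inner $\mathbf A^{-1}$ by an operator that reads and writes only a few grid planes.

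### 3.1. Fast products with $\mathbf A$ and $\mathbf S$

Let $s$ be the power of two in $[\ell,2\ell)$. Call a frequency *high* if $|\theta_i|\ge1/s$ for every $i\in\mathcal D$. The first lemma is Euler summation for moment sequences; compare [20].

**Lemma 3.1.** *Let $\alpha_k=\int_{[0,1]}x^k\,d\mu(x)$ be summable, where $\mu\ge0$. For an integer $w\ge1$ put $\omega_{w,k}=2^{-w}\sum_{j>k}\binom wj\in[0,1]$. Then*

$$
\Big|\sum_{k\ge0}\alpha_ke^{\mathrm ik\theta}-\sum_{k=0}^{w-1}\omega_{w,k}\alpha_ke^{\mathrm ik\theta}\Big|\le
\begin{cases}2s\,e^{-w/(8s^2)}\alpha_0,&1/s\le|\theta|\le\pi,\\ 2^{-w}\alpha_0,&\theta=\pi.\end{cases}
$$

*Proof.* We have $\sum_{k<w}\omega_{w,k}\zeta^k=\big(1-(\frac{1+\zeta}2)^w\big)/(1-\zeta)$. The difference therefore equals

$$
\int\Big(\frac{1+xe^{\mathrm i\theta}}2\Big)^w\frac{d\mu(x)}{1-xe^{\mathrm i\theta}} .
$$

For $1/s\le|\theta|\le\pi$ we have $|1-xe^{\mathrm i\theta}|\ge\sin(1/s)\ge1/(2s)$. By convexity in $x$,

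$$
\tfrac12|1+xe^{\mathrm i\theta}|\le\max\{\tfrac12,\cos\tfrac1{2s}\}\le e^{-1/(8s^2)} .
$$

For $\theta=\pi$ the integrand is at most $2^{-w}$. ∎

**Lemma 3.2.** *Let $q\ge s$ be an integer, $\phi$ a function on the grid frequencies, and $\phi_0$ a trigonometric polynomial of degree at most $q$ in each variable. Suppose that each value of $\phi$ or $\phi_0$ at a grid frequency is available in $O(\log q)$ operations. Then some matrix at distance at most*

$$
\max_{\rm high}|\phi-\phi_0|+3d\sqrt s\,e^{-q}\max|\phi-\phi_0|
$$

*from $\mathcal C[\phi]$ can be set up and applied in $O(N_{\mathcal D}\log q)$ operations. The maxima are taken over grid frequencies.*

*Proof.* **Short convolution.** Let $P$ be the power of two in $[4q,8q)$. A cyclic convolution on a window of length $P$ gives the correct values at all points at least $q$ away from the ends of the window. Cover each direction by such windows, overlapping by half. If $m_i\le P$, use the whole period instead. FFTs on the resulting boxes apply $\mathcal C[\phi_0]$ exactly in $O(N_{\mathcal D}\log q)$ operations. They need $\phi_0$ only at grid frequencies.

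**Low frequencies in one direction.** Let $v_j=\sum_\theta\hat v(\theta)e^{-\mathrm ij\theta}$ have period $m_i$, and put $h(\theta)=\big(s^{-1}\sum_{j=0}^{s-1}e^{\mathrm ij\theta}\big)^q$. Apply $\mathcal C[h]$ to $v$, keep every $s$-th entry, and take an FFT of length $m_i/s$. For $|\theta|<1/s$, division by $h(\theta)\ne0$ then gives

$$
\hat v(\theta)+\sum_{k=1}^{s-1}\frac{h(\theta+2\pi k/s)}{h(\theta)}\,\hat v(\theta+2\pi k/s).
$$

The ratios satisfy

$$
\left|\frac{h(\theta+2\pi k/s)}{h(\theta)}\right|=\left|\frac{\sin(\theta/2)}{\sin(\theta/2+\pi k/s)}\right|^q\le\left(\frac{1/(2s)}{(2/\pi)(\pi-1/2)/s}\right)^q\le e^{-q}.
$$

Different values of $\theta$ involve disjoint sets of frequencies. Hence this procedure approximates the rows $|\theta|<1/s$ of the unitary Fourier matrix with error at most $\sqrt s\,e^{-q}\le1$ in norm. The polynomial $h$ has degree less than $q^2$, and $\log m_i=O(s)$. By the first step, the procedure and its adjoint cost $O(m_i\log q)$ operations.

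**Assembly.** Partition the grid frequencies that are not high into sets $\mathcal G_i$, according to the first $i$ with $|\theta_i|<1/s$. With $\psi=\phi-\phi_0$,

$$
\mathcal C[\phi]=\mathcal C[\phi_0]+\sum_{i\in\mathcal D}\mathcal C[\psi1_{\mathcal G_i}]+\mathcal C[\psi1_{\rm high}].
$$

Drop the last term. To apply the $i$-th term of the sum, first use the low-frequency procedure in direction $i$. This leaves $O(N_{\mathcal D}/s)$ numbers, so full FFTs in the other directions cost $O(N_{\mathcal D})$. Then multiply by $\psi1_{\mathcal G_i}$ and apply the adjoint transforms. The error in this term is at most $3\sqrt s\,e^{-q}\max|\psi|$. ∎

**Lemma 3.3.** *For every constant $c_1>0$ there are matrices $\tilde{\mathbf A}$ and $\tilde{\mathbf S}$ with $\|\tilde{\mathbf A}-\mathbf A\|\le e^{-c_1L}$ and $\|\tilde{\mathbf S}-\mathbf S\|\le e^{-c_1L}$ that can be set up and applied in $O(N_{\mathcal D}\log(\chi L))$ operations.*

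*Proof.* Let $\lambda=c_2L$, where $c_2$ is a large constant, and let $w=\lceil8\lambda s^2\rceil$. Then $w=O(L\ell^2)$, so $w\le n$ for large $n$.

Define $f^w$ by (2.3), with $t_{k+2}$ replaced by $\omega_{w,k}t_{k+2}$ for all $k\ge0$. It has degree at most $w+1$ in each variable, and $|f^w|\le\sigma+6\kappa$. Define $f^*$ in the same way, with $4n_i$ in place of $w$ in direction $i$. By Lemmas 2.1(i) and 3.1,

$$
|f-f^w|\le2s\kappa e^{-\lambda},\qquad|f-f^*|\le2s\kappa e^{-\lambda}\qquad\text{at high frequencies.}\tag{3.3}
$$

One-dimensional FFTs tabulate the factors of $f^w$ and $f^*$. Formula (2.2) and Lemma 3.1 with $\theta=\pi$ give each value of $g_i$ with error $O(2^{-w})$ in $O(w)$ operations. The lemma applies because $(\theta+2\pi k)^{-1-\delta}$ is a moment sequence in $k$. Since $|\mathcal D|\ge2$, all these tables cost $O(N_{\mathcal D})$ operations. Afterwards, each grid value of $f^w$ or $f^*$ costs $O(1)$ operations. So does each grid value of $1/f$, up to an error $O(\kappa2^{-w})$.

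**The matrix $\mathbf A$.** Since $m_i\ge8n_i$, the matrix $\mathbf R\,\mathcal C[f^*]\mathbf R^\top$ is the Toeplitz matrix generated by $f^*$. Hoeffding's bound for the binomial distribution gives $1-\omega_{4n_i,k}\le e^{-n_i/2}$ for $k\le n_i$. Hence this matrix is within $\kappa e^{-n/2}\le\kappa e^{-\lambda}$ of $\mathbf A$. Apply Lemma 3.2 with $\phi=f^*$, $\phi_0=f^w$ and $q=w+1$.

**The matrix $\mathbf S$.** Let $H$ be the sum of the moduli of the Fourier coefficients of $f^w$. There are $O(w)$ nonzero coefficients. Each is the corresponding coefficient of $f$ times a number in $[0,1]$, and the constant coefficient is unchanged. Thus $2^{-d}\le H\le cw\max|f|$. By (3.3) and Lemma 2.2,

$$
|f^w|\ge\tfrac12|f|\ge H/Q\quad\text{at high frequencies},\qquad Q=c'w\chi s^2 .
$$

Put $J_0=\lceil\lambda Q^2\rceil$ and

$$
\phi_0=\frac{\overline{f^w}}{H^2}\sum_{j=0}^{J_0-1}\Big(1-\frac{|f^w|^2}{H^2}\Big)^j .
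$$

This is a trigonometric polynomial of degree at most $q=2J_0(w+1)=(\chi L)^{O(1)}$. Each of its values costs $O(\log q)$ operations by repeated doubling of the geometric sum. Since $|f^w|\le H$, we have $|\phi_0|\le2^dJ_0$ everywhere. At high frequencies,

$$
\Big|\phi_0-\frac1{f^w}\Big|\le\frac{(1-Q^{-2})^{J_0}}{|f^w|}\le2^{d+1}e^{-\lambda}.
$$

Apply Lemma 3.2 with this $\phi_0$ and with $\phi$ equal to the computed values of $1/f$.

In both cases the total error is $O\big(s(\sigma+\kappa)e^{-\lambda}\big)$. This is at most $e^{-c_1L}$ when $c_2$ is large. ∎

### 3.2. Interpolation of the residual

Let $p\ge2$ be an integer and $\vartheta=3^d$. We define an interpolation matrix $\Pi_i$ of order $n_i$ on a mesh that is graded towards both ends.

For $b=1,2,4,\dots$, cut the integers in $\big((\vartheta+1)pb,\ 2(\vartheta+1)pb\big]$ into $\vartheta+1$ *blocks* of the form $\{j_0+1,\dots,j_0+pb\}$. The *nodes* of such a block are $j_0+b,j_0+2b,\dots,j_0+pb$. For $j\le\lceil n_i/2\rceil$, define $(\Pi_iv)_j$ as follows.

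- If $j\le(\vartheta+1)p$, then $(\Pi_iv)_j=v_j$, and $j$ also counts as a node.
- Otherwise, $(\Pi_iv)_j$ is the value at $j$ of the polynomial of degree less than $p$ that interpolates $v$ at the nodes of the block containing $j$.

For $j>\lceil n_i/2\rceil$, use the mirror image of this rule. A block used in the left half has $j_0\ge(\vartheta+1)pb$ and $n_i\ge2j_0+1$. Hence every real $x$ in the convex hull of a used block satisfies

$$
\min\{x,\ n_i+1-x\}\ge\vartheta pb+2.\tag{3.4}
$$

Let $\mathcal N_i$ be the set of nodes used. Then $|\mathcal N_i|=O(p\ell)$. Each row of $\Pi_i$ has at most $p$ nonzero entries, all in columns that belong to $\mathcal N_i$.

For $y\in[0,p]$, every subproduct of $\prod_{k=1}^p|y-k|$ is at most $p!$. This has two consequences. First, the moduli of the Lagrange weights in a row sum to at most $\sum_{k=1}^p p!/((k-1)!\,(p-k)!)=p2^{p-1}\le3^p-1$. Thus

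$$
\|\Pi_i\|,\ \|\mathbf I-\Pi_i\|\le\sqrt{n_i}\,3^p.\tag{3.5}
$$

Second, the interpolation error for a smooth real function $v$ on a block is at most $b^p\max|v^{(p)}|$.

Regard $\Pi_i$ as acting in direction $i$, and define

$$
\boldsymbol\Pi=\mathbf I-\prod_{i\in\mathcal D}(\mathbf I-\Pi_i)=\sum_{i\in\mathcal D}\boldsymbol\Pi^{(i)},\qquad\boldsymbol\Pi^{(i)}=\Pi_i\prod_{j\in\mathcal D,\ j<i}(\mathbf I-\Pi_j).
$$

**Lemma 3.4.** *With a constant $c$ that depends only on $d$,*

$$
\|(\mathbf I-\boldsymbol\Pi)(\mathbf I-\mathbf A\mathbf S)\|+\|(\mathbf I-\mathbf S\mathbf A)(\mathbf I-\boldsymbol\Pi^\top)\|\le c(\sigma+\kappa)N3^{-p}.
$$

*Proof.* We have $\mathbf I-\mathbf A\mathbf S=\mathbf E\,\mathcal C[1/f]\mathbf R^\top$ with $\mathbf E=\mathbf R\,\mathcal C[f]-\mathbf A\mathbf R$.

Consider first one direction $i$ and a generating function with coefficients $z_k$. The corresponding one-dimensional matrix $E$ has the entries

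$$
E_{jk}=\sum_{k'\equiv k\ (\mathrm{mod}\ m_i),\ \ k'\notin[1,n_i]}z_{j-k'} .
$$

For the function $a$, only rows $1$ and $n_i$ are nonzero. Then $(\mathbf I-\Pi_i)E=0$ by (3.4).

For $z_k=t_k$ and $j$ in a block, the terms with $k'>n_i$ vanish by (3.4). On the block, a column of $E$ therefore consists of values of

$$
v(x)=-\sum_{k'\le0,\ k'\equiv k}\int e^{-(x-k'-2)u}\,d\nu(u).
$$

Lemma 2.1(i) gives $\int(1-e^{-u})^{-1}d\nu=\sum_{k\ge2}|t_k|\le1$. With (3.4), this yields

$$
|v^{(p)}(x)|\le\sup_{u>0}u^pe^{-(x-2)u}\le\Big(\frac p{x-2}\Big)^p\le(\vartheta b)^{-p}.
$$

So every entry of $(\mathbf I-\Pi_i)E$ is at most $\vartheta^{-p}$ in modulus, and $\|(\mathbf I-\Pi_i)E\|\le4n_i\vartheta^{-p}$. The case $z_k=t_{-k}$ is the same with $x$ replaced by $n_i+1-x$.

By (2.3) and telescoping, $\mathbf E$ is a combination of $O(1)$ Kronecker products with coefficients at most $\sigma+\kappa$. In each product, one factor is a matrix $E$ as above and the others have norm at most $6$. Using (3.5) in the other directions gives

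$$
\|(\mathbf I-\boldsymbol\Pi)\mathbf E\|\le c(\sigma+\kappa)N\,3^{(d-1)p}\vartheta^{-p}=c(\sigma+\kappa)N3^{-p}.
$$

This bounds the first term. Transposing $\mathbf A$ and $\mathbf S$ interchanges $k_{i,+}$ and $k_{i,-}$, so the second term obeys the same bound. ∎

### 3.3. The boundary correction

Fix $i\in\mathcal D$, let $\mathcal D'=\mathcal D\setminus\{i\}$, and write direction $i$ first in Kronecker products. Then

$$
\mathbf A=\mathbf U\otimes\mathbf W+\mathbf V\otimes\mathbf Y,\qquad\mathbf U=\mathbf A_{\{i\}}(\sigma),\quad\mathbf V=\mathbf A_{n_i},\quad\mathbf Y=\mathbf A_{\mathcal D'}(0),\quad\mathbf W=\bigotimes_{j\in\mathcal D'}\mathbf A_{n_j}.
$$

For shifts $\rho_1,\dots,\rho_J\ge1$, put

$$
\mathbf U_j=(\mathbf U+\rho_j\mathbf V)^{-1}=\mathbf A_{\{i\}}(\sigma+\rho_j)^{-1},\qquad\mathbf Y_j=(\mathbf Y+\rho_j\mathbf W)^{-1}=\mathbf A_{\mathcal D'}(\rho_j)^{-1}.
$$

Given approximations $\tilde{\mathbf Y}_j$ of $\mathbf Y_j$, set $\Phi_0=\mathbf I$, $\tilde\Psi_0=\mathbf I$ and

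$$
\begin{gathered}
\Phi_j=(\mathbf I-2\rho_j\mathbf V\mathbf U_j)\Phi_{j-1},\qquad\tilde\Psi_j=(\mathbf I-2\rho_j\mathbf W\tilde{\mathbf Y}_j)\tilde\Psi_{j-1},\\
\mathbf G_i=\sum_{j=1}^J(2\rho_j\mathbf U_j\Phi_{j-1})\otimes(\tilde{\mathbf Y}_j\tilde\Psi_{j-1}).
\end{gathered}\tag{3.6}
$$

**Lemma 3.5.** *For every constant $c_1>0$ there are $J=O(\chi\ell L)$ shifts in $[1,13\kappa\sigma]$ and a constant $c_3$ with the following property. If $\|\tilde{\mathbf Y}_j-\mathbf Y_j\|\le e^{-c_3L}$ for all $j$, then $\|\mathbf G_i-\mathbf A^{-1}\|\le e^{-c_1L}$.*

*Proof.* Let $\Psi_j$ and $\mathbf G$ be defined by (3.6) with the exact $\mathbf Y_j$. Start from

$$
(\mathbf U+\rho_j\mathbf V)\otimes(\mathbf Y+\rho_j\mathbf W)=2\rho_j\mathbf A+(\mathbf U-\rho_j\mathbf V)\otimes(\mathbf Y-\rho_j\mathbf W).
$$

Multiply by $\mathbf A^{-1}$ on the left and by $\mathbf U_j\Phi_{j-1}\otimes\mathbf Y_j\Psi_{j-1}$ on the right. Summing over $j$ gives

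$$
\mathbf A^{-1}-\mathbf G=\mathbf A^{-1}(\Phi_J\otimes\Psi_J).
$$

The matrix $\mathbf W^{-1/2}(\mathbf I-2\rho_j\mathbf W\mathbf Y_j)\mathbf W^{1/2}$ is a Cayley transform of $\mathbf W^{-1/2}\mathbf Y\mathbf W^{-1/2}$, whose symmetric part is positive semidefinite. It is therefore a contraction, and $\|\Psi_j\|\le2^{d/2}$. In the same way, $\|\Phi_j\|\le\sqrt2$. Moreover,

$$
\Phi_J=\mathbf V^{1/2}\varphi(\mathbf X)\mathbf V^{-1/2},\qquad\mathbf X=\mathbf V^{-1/2}\mathbf U\mathbf V^{-1/2},\qquad\varphi(z)=\prod_{j=1}^J\frac{z-\rho_j}{z+\rho_j}.
$$

Take as shifts the $O(\ell)$ numbers $2^k\sigma\le13\kappa\sigma$ with $k\ge0$, each repeated $\lceil48\chi\lambda\rceil$ times. Here $\lambda$ is a large constant multiple of $L$. Let $z$ lie in the numerical range of $\mathbf X$. By Lemma 2.2(iii), some shift $\rho$ satisfies $\rho\le|z|\le2\rho$, and then

$$
\Big|\frac{z-\rho}{z+\rho}\Big|^2=1-\frac{4\rho\operatorname{Re}z}{|z+\rho|^2}\le1-\frac{\operatorname{Re}z}{2|z|}\le1-\frac1{24\chi}.
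$$

The other factors have modulus at most $1$, so $|\varphi(z)|\le e^{-\lambda}$. The Crouzeix–Palencia theorem [21] states that $\|\varphi(\mathbf X)\|\le(1+\sqrt2)\max|\varphi|$, with the maximum taken over the numerical range, for rational $\varphi$ without poles there. Hence $\|\mathbf A^{-1}-\mathbf G\|=O(e^{-\lambda})$.

Finally, let $\tau=e^{-c_3L}$ and $\bar\rho=\max_j\rho_j$, with $2J\bar\rho\tau\le1$. Replacing $\mathbf Y_j$ by $\tilde{\mathbf Y}_j$ changes each of the contractions above by at most $2\bar\rho\tau$. Thus

$$
\|\tilde\Psi_j-\Psi_j\|\le2^{d/2}\big((1+2\bar\rho\tau)^J-1\big)=O(J\bar\rho\tau).
$$

Since $\|2\rho_j\mathbf U_j\|\le4$ and $\|\mathbf Y_j\|\le2^d$, we obtain $\|\mathbf G_i-\mathbf G\|=O(J^2\bar\rho\tau)$. As $J^2\bar\rho=e^{O(L)}$, a large $c_3$ suffices. ∎

The boundary correction is

$$
\mathbf K=\boldsymbol\Pi^\top\sum_{i\in\mathcal D}\mathbf G_i\boldsymbol\Pi^{(i)},
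$$

and the preconditioner is

$$
\mathbf M_{\mathcal D}=2\tilde{\mathbf S}-\tilde{\mathbf S}\tilde{\mathbf A}\tilde{\mathbf S}+(\mathbf I-\tilde{\mathbf S}\tilde{\mathbf A})\,\mathbf K\,(\mathbf I-\tilde{\mathbf A}\tilde{\mathbf S}).\tag{3.7}
$$

It is applied in three steps:

$$
\mathbf v_1=\tilde{\mathbf S}\mathbf b,\qquad\mathbf v_2=\mathbf v_1+\mathbf K(\mathbf b-\tilde{\mathbf A}\mathbf v_1),\qquad\mathbf M_{\mathcal D}\mathbf b=\mathbf v_2+\tilde{\mathbf S}(\mathbf b-\tilde{\mathbf A}\mathbf v_2).
$$

For $|\mathcal D|=1$ we let $\mathbf M_{\mathcal D}$ be the exact inverse.

**Lemma 3.6.** *Let $\mathcal D$ be nonempty, $1\le\sigma\le(13\kappa)^{d-|\mathcal D|}$, and let $c_1>0$ be a constant. The parameters can be chosen so that $\|\mathbf M_{\mathcal D}-\mathbf A_{\mathcal D}(\sigma)^{-1}\|\le e^{-c_1L}$, with the following costs.*

*(i) If $\mathcal D=\{i\}$, set-up costs $O(n_i\ell^2)$ operations and an application costs $O(n_i\ell)$. This holds for every $\sigma\ge1$.*

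*(ii) If $|\mathcal D|\ge2$, set-up and an application each cost $O(N_{\mathcal D}\log(\chi L))$ operations.*

*Proof.* (i) The first and last columns of the inverse of a nonsingular Toeplitz matrix of order $n_i$ can be computed in $O(n_i\log^2n_i)$ operations [22]. If the $(1,1)$ entry of the inverse is nonzero, the Gohberg–Semencul formula [23] then applies the inverse in $O(n_i\log n_i)$ operations. Here that entry is positive, because the symmetric part of the matrix is positive definite.

(ii) We use induction on $|\mathcal D|$.

**Accuracy.** Write $\mathbf E_1=\mathbf I-\mathbf S\mathbf A$ and $\mathbf E_2=\mathbf I-\mathbf A\mathbf S$. Both have norm $O(\sigma+\kappa)$. We have

$$
\mathbf E_1(\mathbf A^{-1}-\boldsymbol\Pi^\top\mathbf A^{-1}\boldsymbol\Pi)\mathbf E_2=\mathbf E_1(\mathbf I-\boldsymbol\Pi^\top)\mathbf A^{-1}\mathbf E_2+\mathbf E_1\boldsymbol\Pi^\top\mathbf A^{-1}(\mathbf I-\boldsymbol\Pi)\mathbf E_2 ,
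$$

and $\|\mathbf E_1\boldsymbol\Pi^\top\|\le\|\mathbf E_1\|+\|\mathbf E_1(\mathbf I-\boldsymbol\Pi^\top)\|$. By Lemma 3.4, this difference has norm at most $\frac13e^{-c_1L}$ for a suitable $p=O(L)$. Fix this $p$.

By (3.5), the matrices $\boldsymbol\Pi$ and $\boldsymbol\Pi^{(i)}$ now have norm $e^{O(L)}$. Also

$$
\mathbf K-\boldsymbol\Pi^\top\mathbf A^{-1}\boldsymbol\Pi=\boldsymbol\Pi^\top\sum_i(\mathbf G_i-\mathbf A^{-1})\boldsymbol\Pi^{(i)} .
$$

Lemma 3.5 therefore lets us make $\|\mathbf E_1(\mathbf K-\boldsymbol\Pi^\top\mathbf A^{-1}\boldsymbol\Pi)\mathbf E_2\|\le\frac13e^{-c_1L}$. The induction hypothesis supplies the matrices $\tilde{\mathbf Y}_j$, since $1\le\rho_j\le(13\kappa)^{d-|\mathcal D'|}$.

All factors in (3.7) have norm $e^{O(L)}$. By Lemma 3.3, we can choose $\tilde{\mathbf A}$ and $\tilde{\mathbf S}$ so that replacing them by $\mathbf A$ and $\mathbf S$ changes (3.7) by at most $\frac13e^{-c_1L}$. Comparison with (3.2) proves the error bound.

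**Cost.** By Lemma 3.3, it suffices to show that $\mathbf K$ can be set up and applied in $O(N_{\mathcal D})$ operations. Let $r=O(\ell L)$ bound both $p$ and all $|\mathcal N_i|$. Since $|\mathcal D|\ge2$, both $n_i$ and $N_{\mathcal D}/n_i$ are at most $N_{\mathcal D}/n$. The interpolation weights cost $O(n_ip^2)=O(N_{\mathcal D})$. For each $i$ and an input $\mathbf y$, proceed as follows.

1. Write $\boldsymbol\Pi^{(i)}\mathbf y=\sum_{k\in\mathcal N_i}\mathbf x_k\otimes\mathbf y_k$. Here $\mathbf x_k$ is column $k$ of $\Pi_i$, and $\mathbf y_k$ is plane $k$ of $\mathbf y$ multiplied by $\prod_{j<i}(\mathbf I-\Pi_j)$. This costs $O(r^2N_{\mathcal D}/n)$.

2. Use the recurrences (3.6) to write $\mathbf G_i\boldsymbol\Pi^{(i)}\mathbf y$ as a sum of at most $Jr$ terms $\mathbf u\otimes\mathbf v$, kept in factored form. The vectors $\mathbf u$ do not depend on $\mathbf y$. Each $\mathbf U_j$ and $\tilde{\mathbf Y}_j$ is set up once and applied at most $r$ times. By (i) and the induction hypothesis, this costs $O(J\ell^2L\,N_{\mathcal D}/n)$.

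3. Apply each $(\boldsymbol\Pi^{(l)})^\top$, $l\in\mathcal D$, to each term. This matrix is a Kronecker product, so the result is a product $\mathbf u'\otimes\mathbf v'$, whose factors cost $O(pN_{\mathcal D}/n)$. The result vanishes outside the planes $j_l\in\mathcal N_l$. Adding it to the output therefore costs $O(rN_{\mathcal D}/n)$. The whole step costs $O(Jr^2N_{\mathcal D}/n)$.

The total is $O(N_{\mathcal D}+\chi\ell^3L^3N_{\mathcal D}/n)$, which is $O(N_{\mathcal D})$ by (3.1). ∎

From now on, $\mathbf A$ is again the matrix in (2.1).

**Theorem 3.1.** *Let $d\ge2$, $c_0\ge1$ and $0<\varepsilon<1$, and suppose that $\chi\ell^3L^3\le c_0n$. Then there is a real matrix $\mathbf M$ with*

$$
\|\mathbf I-\mathbf M\mathbf A\|\le\varepsilon,\qquad\|\mathbf I-\mathbf A\mathbf M\|\le\varepsilon,
$$

*that can be set up, and applied to any vector, in $O(N\log(\chi L))$ operations of exact arithmetic. The implied constant depends only on $d$ and $c_0$. If $\mathbf A$ is symmetric, then $\mathbf M$ can be chosen symmetric.*

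*Proof.* Apply Lemma 3.6 with $\mathcal D=\{1,\dots,d\}$, $\sigma=1$ and $c_1=2$. Let $\mathbf M$ be the entrywise real part of $\mathbf M_{\mathcal D}$. Since $\mathbf A^{-1}$ is real and $\kappa N\ge8$,

$$
\|\mathbf M-\mathbf A^{-1}\|\le e^{-2L}\le\frac{\varepsilon}{8\kappa}.
$$

As $\|\mathbf A\|\le7\kappa$, both inequalities follow.

If $\mathbf A$ is symmetric, replace $\mathbf M$ by $(\mathbf M+\mathbf M^\top)/2$, which does not increase the distance to $\mathbf A^{-1}$. The cost is controlled by the transposition principle [24, Chapter 13]. It states that if a linear program applies a matrix of order $N$ in $\mathcal T$ operations, then the reversed program applies the transpose in $O(\mathcal T+N)$ operations. ∎

### 3.4. Convergence of the CG method for symmetric systems

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1, and let $k_{i,+}=k_{i,-}$ for all $i$. Then $\mathbf M$ is symmetric positive definite, and all eigenvalues of $\mathbf M\mathbf A$ lie in $[1-\varepsilon,1+\varepsilon]$. The preconditioned CG iterates satisfy*

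$$
\|\mathbf u-\mathbf u_k\|_{\mathbf A}\le\varepsilon^k\|\mathbf u-\mathbf u_0\|_{\mathbf A}.
$$

*Proof.* The matrix $\mathbf A$ is positive definite by Lemma 2.2. The symmetric matrix $\mathbf A^{1/2}\mathbf M\mathbf A^{1/2}$ is similar to $\mathbf M\mathbf A$. By Theorem 3.1, its eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$, so $\mathbf M$ is positive definite. The error bound follows from the optimality of CG with the polynomial $(1-z)^k$. ∎

**Remark 3.1.** A sharper analysis of the preconditioner $\mathbf P$ of [1] could not give such a result. In the symmetric case, $\mathbf P$ is obtained by subtracting a Hankel matrix from each $\mathbf B_i$. For $n_i\ge3$, that Hankel matrix has $(1,1)$ entry $(k_{i,+}+k_{i,-})t_2^{(i)}/2<0$, and its three central antidiagonals vanish. Compare the Rayleigh quotients of the pair $(\mathbf A,\mathbf P)$ at the central unit vector and at a corner unit vector. With $\beta_i=\eta_i(k_{i,+}+k_{i,-})$, this gives

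$$
\frac{\lambda_{\max}(\mathbf P^{-1}\mathbf A)}{\lambda_{\min}(\mathbf P^{-1}\mathbf A)}\ge1+\frac{\frac12\sum_i\beta_i|t_2^{(i)}|}{\frac34+\sum_i\beta_it_0^{(i)}} .
$$

For fixed data and $\Delta t$ proportional to the mesh size, the right-hand side stays away from $1$.

### 3.5. Convergence of the GMRES method for non-symmetric systems

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1. For any initial guess and any restart length, GMRES preconditioned by $\mathbf M$ satisfies*

$$
\|\mathbf r_k\|\le\varepsilon^k\|\mathbf r_0\|.
$$

*Here $\mathbf r_k=\mathbf M(\mathbf b-\mathbf A\mathbf u_k)$ for left preconditioning, and $\mathbf r_k=\mathbf b-\mathbf A\mathbf u_k$ for right preconditioning.*

*Proof.* Within a cycle, the residual after $j$ steps is at most the residual given by the polynomial $(1-z)^j$. By Theorem 3.1, the matrices $(\mathbf I-\mathbf M\mathbf A)^j$ and $(\mathbf I-\mathbf A\mathbf M)^j$ have norm at most $\varepsilon^j$. Multiply these bounds over the cycles. ∎

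## 4. Computational cost under mesh refinement

We now check condition (3.1) when the mesh is refined.

**Corollary 4.1.** *Fix $d\ge2$, $\Omega$, $T$, an upper bound for the coefficients $k_{i,\pm}$, and an upper bound for $\max_in_i/n$. Let $\Delta t\le T$. The conclusions of Theorems 3.1–3.3 hold, with set-up and application cost*

$$
O\big(N\log\log(N/\varepsilon)\big),
$$

*in each of the following cases.*

*(i) The orders $\delta_i$ are fixed, and $\exp(-n^{1/3}/\log n)\le\varepsilon<1$.*

*(ii) We have $k_{i,+}=k_{i,-}$ for all $i$, and $\exp(-n^{1/3}/\log n)\le\varepsilon<1$.*

*(iii) We have $\Delta t\le C/n$ for a fixed $C$, and $\exp(-n^{1/3}/\log^2n)\le\varepsilon<1$.*

*In cases (ii) and (iii), the implied constant is independent of the orders $\delta_i\in(0,1)$.*

*Proof.* Uniformly in the orders, $\kappa=O(n^2)$. Hence $\ell=O(\log n)$ and $L=O(\log(N/\varepsilon))$.

In cases (i) and (ii), $\chi=O(1)$ and $L=O(n^{1/3}/\log n)$. So (3.1) holds with a fixed $c_0$.

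In case (iii), consider each direction separately. If $1-\delta_i\ge1/\log n$, then

$$
\tan\frac{\pi\delta_i}2\le\frac2{\pi(1-\delta_i)}\le\log n .
$$

Otherwise, $\eta_i=O(\Delta t\,n^{2-\delta_i})=O(n^{1-\delta_i})=O(1)$. Thus $\chi=O(\log n)$. Since $L=O(n^{1/3}/\log^2n)$, condition (3.1) holds again.

In all three cases, $\log(\chi L)=O(\log\log(N/\varepsilon))$. ∎

No Krylov iteration is needed to reach accuracy $\varepsilon$. By Theorem 3.1, the vector $\mathbf M\mathbf b$ has relative error and relative residual at most $\varepsilon$. The scheme (2.1) can be written as

$$
\mathbf u^m=\mathbf A^{-1}\big(2\mathbf A_N\mathbf u^{m-1}+\Delta t\,\mathbf F^{m-1/2}\big)-\mathbf u^{m-1},
$$

and $\mathbf A_N$ is sparse. Given the load vector, a time step therefore needs one application of $\mathbf M$ and $O(N)$ further operations. Under the assumptions of Corollary 4.1, and with $\varepsilon=N^{-\gamma}$ for fixed $\gamma>0$, it costs $O(N\log\log N)$ operations.

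## 5. Conclusions

For the constant-coefficient CN-FV scheme on a box, and under condition (3.1), the interval $(1/2,3/2)$ and the factor $\omega$ of [1] can be replaced by $[1-\varepsilon,1+\varepsilon]$ and $\varepsilon$. In the settings of Corollary 4.1, the new preconditioner costs $O(N\log\log(N/\varepsilon))$ operations. For polynomially small $\varepsilon$, a complete solve is then asymptotically cheaper than one FFT-based application of $\mathbf P$.

These are complexity results in exact arithmetic. The constants are large, and we report no numerical experiments. We do not claim that $\mathbf M$ is faster than $\mathbf P$ at the grid sizes tested in [1]. Equispaced interpolation and the division by $h(\theta)$ can amplify rounding errors. A numerically stable version with moderate constants, and an extension to variable coefficients, are left open.

## References

[1] W. Qu, S.-L. Lei, S. Y. Hon, Y.-Y. Huang, Optimal preconditioning techniques for finite volume approximation of three-dimensional conservative space-fractional diffusion equations, arXiv preprint, November 2025.

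[2] H. Fu, H. Liu, H. Wang, A finite volume method for two-dimensional Riemann–Liouville space-fractional diffusion equation and its efficient implementation, J. Comput. Phys. 388 (2019).

[3] X. Zheng, H. Liu, H. Wang, H. Fu, An efficient finite volume method for nonlinear distributed-order space-fractional diffusion equations in three space dimensions, J. Sci. Comput. 80 (2019).

[4] X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371.

[5] X.-L. Lin, X. Huang, M. K. Ng, H.-W. Sun, A τ-preconditioner for a non-symmetric linear system arising from multi-dimensional Riemann–Liouville fractional diffusion equation, Numer. Algorithms 92 (2023).

[6] C. Li, S. Hon, Multilevel Tau preconditioners for symmetrized multilevel Toeplitz systems with applications to solving space fractional diffusion equations, arXiv:2407.19386.

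[7] X.-L. Lin, M. K. Ng, A τ-preconditioner for space fractional diffusion equation with non-separable variable coefficients, arXiv:2404.11390.

[8] S. Serra-Capizzano, E. Tyrtyshnikov, Any circulant-like preconditioner for multilevel matrices is not superlinear, SIAM J. Matrix Anal. Appl. 21 (1999).

[9] S. Massei, M. Mazza, L. Robol, Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices, arXiv:1804.05522.

[10] S. Massei, L. Robol, A nested divide-and-conquer method for tensor Sylvester equations with positive definite hierarchically semiseparable coefficients, arXiv:2301.06781.

[11] R. H. Chan, K.-P. Ng, Toeplitz preconditioners for Hermitian Toeplitz systems, Linear Algebra Appl. 190 (1993).

[12] I. Oseledets, E. Tyrtyshnikov, A unifying approach to the construction of circulant preconditioners, Linear Algebra Appl. 418 (2006).

[13] B. L. Buzbee, F. W. Dorr, J. A. George, G. H. Golub, The direct solution of the discrete Poisson equation on irregular regions, SIAM J. Numer. Anal. 8 (1971).

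[14] D. Kressner, S. Massei, J. Zhu, Improved ParaDiag via low-rank updates and interpolation, arXiv:2204.03073.

[15] W. J. Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, SIAM J. Numer. Anal. 8 (1971).

[16] P. Benner, R.-C. Li, N. Truhar, On the ADI method for Sylvester equations, J. Comput. Appl. Math. 233 (2009).

[17] T. Darden, D. York, L. Pedersen, Particle mesh Ewald: an N·log(N) method for Ewald sums in large systems, J. Chem. Phys. 98 (1993).

[18] G. Beylkin, On the fast Fourier transform of functions with singularities, Appl. Comput. Harmon. Anal. 2 (1995).

[19] V. Y. Pan, J. H. Reif, S. R. Tate, The power of combining the techniques of algebraic and numerical computing: improved approximate multipoint polynomial evaluation and improved multipole algorithms, Proc. 33rd IEEE FOCS (1992).

[20] H. Cohen, F. Rodriguez Villegas, D. Zagier, Convergence acceleration of alternating series, Experiment. Math. 9 (2000).

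[21] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017).

[22] R. P. Brent, F. G. Gustavson, D. Y. Y. Yun, Fast solution of Toeplitz systems of equations and computation of Padé approximants, J. Algorithms 1 (1980).

[23] I. Gohberg, A. Semencul, On the inversion of finite Toeplitz matrices and their continuous analogs, Mat. Issled. 7 (1972).

[24] P. Bürgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.
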